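\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb N}

\begin{document}

\begin{center}
{\sc The Posterior Predictive Conditional Density:\\
A Short Proof of Consistency}\vspace{2ex}\\
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}

\begin{quote}
{\small {\sc Abstract.} We give a short proof of Nogales' consistency theorem
for the posterior predictive conditional density, without Doob's consistency
theorem, identifiability or topological assumptions. The accompanying claim of
exact Bayes optimality is shown to be false, and is replaced by a sharp
inequality.}
\end{quote}

\vspace{2ex}
\noindent{\em AMS Subject Class.} (2020): 62F15, 62G07, 62G20.

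\noindent{\em Key words and phrases:} conditional density, posterior predictive
distribution, strong consistency, Bayes risk.

\section{Introduction.}

A natural Bayesian estimator of a conditional density is obtained by
conditioning in the posterior predictive distribution. Theorem 1 of Nogales
(2022d) states that it is strongly consistent, and that its risk tends to $0$ for
the $L^1$ and total variation losses and for their squares. The proof represents
the estimator as a conditional expectation in an auxiliary experiment, both for
finite and for infinite samples. It then applies L\'evy's martingale theorem and
identifies the limit by the consistency theorem of Doob (1949). That theorem
rests on recovering the parameter as a measurable function of the sample, which
is done with the Lusin--Souslin theorem (see Miller (2018), Section 4). For this
reason the spaces are assumed standard Borel and the model identifiable.

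Our proof does not recover the parameter. The estimator is a quotient of two
ordinary predictive densities, and each converges by L\'evy's theorem. The law of
large numbers shows that each limit has the right integral over every set, so it
is the right density. It remains to divide. The representation lemma, the
posterior given an infinite sample and Doob's theorem all disappear, together
with the hypotheses just mentioned.

The combination of martingales with the law of large numbers goes back to Doob
(1949), and Lijoi et al.\ (2004) extend his theorem to priors on densities.
Nogales (2022c) proves pointwise convergence of unconditional predictive
densities from the theorems of L\'evy and Doob. The argument closest to ours is
that of Berti et al.\ (2013, Theorem 1), who obtain convergence in total
variation of predictive distributions on a Polish space. They too reach the
limiting density through its integrals, with no reference to a parameter, and
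they use the convergence theorem for martingales with values in a separable
Banach space. Our Lemma 1 is a scalar version of that idea. It needs no
separability and gives the pointwise convergence required here.

One assertion of Nogales' theorem cannot be proved, because it is false. Its parts
(a) and (b) begin by quoting from Nogales (2022b) that the estimator
{\em minimizes} the Bayes risk for the squared $L^1$ and squared total variation
losses. Example 1 satisfies all the hypotheses and contradicts this for every
sample size. Theorem 1 below contains all the other assertions. Proposition 1,
which plays no part in the proof of consistency, shows that optimality holds up
to a factor $4$, and Example 2 shows that no smaller factor will do. The textbook
results that we use are stated in the Appendix.

\section{The framework.}

Let $(\Omega_i,\mathcal A_i,\mu_i)$, $i=1,2$, be $\sigma$-finite measure spaces,
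and let $Q$ be a prior distribution on a measurable space $(\Theta,\mathcal T)$.
Denote by $R_\theta$ the distribution on $\Omega_1\times\Omega_2$ of a pair of
statistics $(X_1,X_2)$. Our only assumption is the following.
\begin{itemize}
\item[(H)] $R_\theta$ has a density $f_\theta(x_1,x_2)$ with respect to
$\mu_1\times\mu_2$ that is jointly measurable in $(x_1,x_2,\theta)$.
\end{itemize}
The density of $X_1$ is then $g_\theta(x_1):=\int f_\theta(x_1,t)\,d\mu_2(t)$.

Draw $\theta$ from $Q$ and, given $\theta$, draw a sample
$x'=(x'_1,x'_2,\dots)$ and a further observation $x=(x_1,x_2)$, all independent
with distribution $R_\theta$. We write $\Pi_\N$ for the distribution of
$(x',x,\theta)$, $E$ for its expectation, and $\Pi$ for the marginal distribution
of $(x',\theta)$. Let $\mathcal F_n:=\sigma(x'_1,\dots,x'_n)$ and
$\mathcal F_\infty:=\sigma(x')$. The posterior distribution $Q_n$ has
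$Q$-density proportional to $\prod_{i\le n}f_\theta(x'_i)$; on the null event
where this cannot be normalized, put $Q_n:=Q$. By Bayes' formula,
\begin{equation}\label{bayes}
\int\varphi\,dQ_n=E(\varphi(\theta)\mid\mathcal F_n)\quad\text{a.s.}
\end{equation}
for every measurable $\varphi\ge0$. Dependence on $x'$ is omitted from the
notation.

The posterior predictive density and its first marginal are
$$
f_n^*(x_1,t):=\int f_\vartheta(x_1,t)\,dQ_n(\vartheta),\qquad
g_n^*(x_1):=\int g_\vartheta(x_1)\,dQ_n(\vartheta).
$$
The conditional density of $X_2$ given $X_1=x_1$ and its estimator are
$$
f_\theta(t|x_1):=\frac{f_\theta(x_1,t)}{g_\theta(x_1)},\qquad
f_n^*(t|x_1):=\frac{f_n^*(x_1,t)}{g_n^*(x_1)}.
$$
When a denominator is $0$ or $\infty$ we replace the quotient by a fixed
probability density on $\Omega_2$. Thus both are always probability densities in
$t$. Let $M_\theta(\cdot|x_1)$ and $M_n^*(\cdot|x_1)$ be the corresponding
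distributions. The $L^1$ loss is twice the total variation loss:
\begin{equation}\label{loss}
\begin{split}
D_n&:=\int\big|f_n^*(t|x_1)-f_\theta(t|x_1)\big|\,d\mu_2(t)\\
&\phantom{:}=2\sup_{A_2\in\mathcal A_2}\big|M_n^*(A_2|x_1)-M_\theta(A_2|x_1)\big|.
\end{split}
\end{equation}
As in Nogales (2022d), an estimator of the conditional density is a measurable
real function of $(x'_1,\dots,x'_n,x_1,t)$, and an estimator of the conditional
distribution is a Markov kernel from $(x'_1,\dots,x'_n,x_1)$ to $\Omega_2$. The
Bayes risk is the mean loss under $\Pi_\N$. The risk at $\theta$ is the mean loss
under $R_\theta^\N\times R_\theta$.

\section{Consistency of the posterior predictive conditional density}

A single lemma, proved in Section 4, handles both the numerator and the
denominator of the estimator.

\begin{lemma}\label{lem}
Let $p$ be a measurable map from $\Omega_1\times\Omega_2$ to a $\sigma$-finite
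measure space $(S,\mathcal S,\nu)$. Suppose that, under $R_\theta$, it has a
$\nu$-density $h_\theta(s)$ that is jointly measurable in $(s,\theta)$. Then
$$
h_n^*(s):=\int h_\vartheta(s)\,dQ_n(\vartheta)\longrightarrow h_\theta(s),
\quad(\nu\times\Pi)\text{-a.e.}
$$
\end{lemma}

Taking for $p$ the identity, and then the first coordinate, we get
\begin{equation}\label{two}
f_n^*(x_1,t)\to f_\theta(x_1,t)\quad\text{and}\quad g_n^*(x_1)\to g_\theta(x_1),
\quad(\mu_2\times\mu_1\times\Pi)\text{-a.e.}
\end{equation}
Under $\Pi_\N$, the triple $(x_1,x',\theta)$ has density $g_\theta(x_1)$ with
respect to $\mu_1\times\Pi$. Hence \eqref{two} also holds
$(\mu_2\times\Pi_\N)$-a.e., and $0<g_\theta(x_1)<\infty$ holds $\Pi_\N$-a.s.
Dividing,
\begin{equation}\label{point}
f_n^*(t|x_1)\longrightarrow f_\theta(t|x_1),\quad(\mu_2\times\Pi_\N)\text{-a.e.}
\end{equation}
By Fubini's theorem, for $\Pi_\N$-almost every $(x',x,\theta)$ this is
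$\mu_2$-a.e.\ convergence of probability densities to a probability density.
Scheff\'e's lemma gives $D_n\to0$, $\Pi_\N$-a.s., and therefore also
$(R_\theta^\N\times R_\theta)$-a.s.\ for $Q$-almost every $\theta$. Since
$0\le D_n\le2$, the means of $D_n$ and $D_n^2$ under each of these probabilities
tend to $0$. In view of \eqref{loss}, this establishes our main statement.

\begin{theorem}\label{main}
Assume (H).
\begin{itemize}
\item[(a)] For the $L^1$ loss and for its square, the Bayes risk of
$f_n^*(\cdot|x_1)$ tends to $0$, and so does its risk at $Q$-almost every
$\theta$.
\item[(b)] For the total variation loss and for its square, the Bayes risk of
$M_n^*(\cdot|x_1)$ tends to $0$, and so does its risk at $Q$-almost every
$\theta$.
\item[(c)] The estimator is strongly consistent:
$f_n^*(t|x_1)\to f_\theta(t|x_1)$ holds $(\mu_2\times\Pi_\N)$-a.e.\ or,
equivalently, $(\mu_2\times R_\theta^\N\times R_\theta)$-a.e.\ for $Q$-almost
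every $\theta$. The four losses themselves tend to $0$, $\Pi_\N$-a.s.
\end{itemize}
\end{theorem}

We turn to what is true about optimality for a fixed sample size. Part (i) of
the next result comes from Lemma 1 of Nogales (2022b) and is proved again below.
Part (ii) uses the familiar fact that a mean is within a factor $2$ of the best
center in any norm.

\begin{proposition}\label{prop}
Assume (H), and let $n\ge1$ and $k\in\{1,2\}$.
\begin{itemize}
\item[(i)] For each fixed $A_2\in\mathcal A_2$, $M_n^*(A_2|x_1)$ is the Bayes
estimator of $M_\theta(A_2|x_1)$ under squared error. In particular, $M_n^*$ is
Bayes for the squared total variation loss when $\Omega_2$ has two points.
\item[(ii)] For the $k$-th power of the $L^1$ loss, the Bayes risk of
$f_n^*(\cdot|x_1)$ is at most $2^k$ times that of any estimator. If
$\mathcal A_2$ is countably generated, the same is true of $M_n^*$ for the $k$-th
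power of the total variation loss.
\end{itemize}
\end{proposition}

\section{Proofs of the Lemma and the Proposition}

\begin{proof}[Proof of Lemma \ref{lem}]
Put $h^*(s):=\limsup_nh_n^*(s)$, a measurable function of $(s,x')$. Since
$\int E(h_\theta(s))\,d\nu(s)=1$, the variable $h_\theta(s)$ is integrable for
$\nu$-almost every $s$. For each such $s$, \eqref{bayes} and L\'evy's theorem give
\begin{equation}\label{levy}
h_n^*(s)\longrightarrow h^*(s)=E(h_\theta(s)\mid\mathcal F_\infty),
\quad\Pi\text{-a.s.}
\end{equation}
By Fubini's theorem $h_n^*\to h^*$ holds $(\nu\times\Pi)$-a.e., and we only have
to identify $h^*$.

Fix $A\in\mathcal S$. The strong law of large numbers, applied under each
$R_\theta^\N$, yields
$$
\int_Ah_\theta\,d\nu=\lim_n\frac1n\sum_{i=1}^nI_A(p(x'_i)),\quad\Pi\text{-a.s.},
$$
so $\int_Ah_\theta\,d\nu$ is a.s.\ equal to an $\mathcal F_\infty$-measurable
variable. Therefore
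\begin{equation}\label{sets}
\int_Ah_\theta\,d\nu
=E\Big(\int_Ah_\theta\,d\nu\,\Big|\,\mathcal F_\infty\Big)
=\int_Ah^*\,d\nu,\quad\Pi\text{-a.s.}
\end{equation}
The second equality holds because $\int_Ah^*\,d\nu$ is
$\mathcal F_\infty$-measurable and, by \eqref{levy} and Fubini's theorem, has the
same integral as $\int_Ah_\theta\,d\nu$ over every event of $\mathcal F_\infty$.

Now integrate \eqref{sets} over an arbitrary measurable set $B$ of pairs
$(x',\theta)$. The measures with densities $h_\theta(s)$ and $h^*(s)$ with respect
to $\nu\times\Pi$ are seen to have total mass $1$ and to agree on every rectangle
$A\times B$. Hence they coincide, and their densities are equal
$(\nu\times\Pi)$-a.e.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\mathcal G_n:=\sigma(x'_1,\dots,x'_n,x_1)$. By Bayes' formula,
$0<g_n^*(x_1)<\infty$ a.s., and the posterior distribution given $\mathcal G_n$ is
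$$
d\widetilde Q_n(\vartheta)=\frac{g_\vartheta(x_1)}{g_n^*(x_1)}\,dQ_n(\vartheta).
$$
Whenever $g_\vartheta(x_1)<\infty$, and so for $Q_n$-almost every $\vartheta$, we
have $f_\vartheta(t|x_1)g_\vartheta(x_1)=f_\vartheta(x_1,t)$ for $\mu_2$-almost
every $t$. Thus, almost surely,
\begin{equation}\label{mean}
f_n^*(\cdot|x_1)=\int f_\vartheta(\cdot|x_1)\,d\widetilde Q_n(\vartheta),
\quad\mu_2\text{-a.e.}
\end{equation}

(i) Integration over $A_2$ gives
$M_n^*(A_2|x_1)=E(M_\theta(A_2|x_1)\mid\mathcal G_n)$, and conditional
expectations minimize mean squared error. On a two-point space, the total
variation loss is the absolute error at either point.

(ii) Let $d$ be an estimator and $\Delta:=\|d-f_\theta(\cdot|x_1)\|_1$ its loss.
By the triangle inequality and \eqref{mean},
$$
D_n\le\Delta+\|d-f_n^*(\cdot|x_1)\|_1\le\Delta+E(\Delta\mid\mathcal G_n).
$$
The inequalities of Minkowski and Jensen then give $E(D_n^k)\le2^kE(\Delta^k)$.

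For a Markov kernel $M$, let $\Delta$ be its total variation loss, which is
measurable when $\mathcal A_2$ is countably generated. By \eqref{mean}, almost
surely $|M(A_2)-M_n^*(A_2|x_1)|\le\int\Delta\,d\widetilde Q_n$ for all $A_2$ at
once. So $D_n/2\le\Delta+E(\Delta\mid\mathcal G_n)$, and we conclude as before.
\end{proof}

\section{Examples.}

In both examples all spaces are finite and the model is identifiable, so every
hypothesis of Nogales (2022d) holds. We take $\Omega_1=\{0,1\}$ with counting
measure, and write $B_n$ for the event that $x_1=1$ while $x'_1,\dots,x'_n$ all
have first coordinate $0$. An estimator is allowed to depend on whether $B_n$
occurs.

\begin{example}[The estimator need not be Bayes]
Let $\Theta=\Omega_2=\{1,2,3\}$, let $\mu_2$ be counting measure, and let
$Q=(\frac12,\frac14,\frac14)$. Let $R_\theta$ give mass $\frac12$ to each of the
points $(0,1)$ and $(1,\theta)$. Then $M_\theta(\cdot|0)=\delta_1$ and
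$M_\theta(\cdot|1)=\delta_\theta$.

Outside $B_n$ the loss of $M_n^*$ is $0$, because either $x_1=0$ or the sample has
revealed $\theta$. The event $B_n$ has probability $2^{-n-1}$ and is independent
of $\theta$. On it we have $Q_n=Q$ and $M_n^*(\cdot|1)=(\frac12,\frac14,\frac14)$.

The total variation distance from a probability vector $a=(a_1,a_2,a_3)$ to
$\delta_\theta$ is $1-a_\theta$. So, for the squared total variation loss, the
estimator equal to $a$ on $B_n$ and to $M_n^*$ elsewhere has Bayes risk
$2^{-n-1}r(a)$, where
$$
r(a)=\tfrac12(1-a_1)^2+\tfrac14(1-a_2)^2+\tfrac14(1-a_3)^2.
$$
But
$$
r\big(\tfrac35,\tfrac15,\tfrac15\big)=\tfrac25<\tfrac{13}{32}
=r\big(\tfrac12,\tfrac14,\tfrac14\big).
$$
Hence $M_n^*$ is not a Bayes estimator for any $n$. Multiplying both risks by $4$
gives the same conclusion for $f_n^*(\cdot|x_1)$ and the squared $L^1$ loss.

The origin of the error can be seen in the proof of the unconditional statement,
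Theorem 1(ii) of Nogales (2022a). There an event that nearly attains the supremum
in the total variation loss is selected, and optimality for a fixed event is
applied to it. However, the selected event depends on $\theta$.
\end{example}

\begin{example}[The factor $2^k$ is best possible]
Fix $n$, and let $N\ge2$. Let $Q$ be uniform on $\Theta=\{1,\dots,N\}$ and let
$\mu_2$ be the uniform probability on $\Omega_2=\{1,\dots,N\}\times\{-1,1\}$.
Suppose that $X_1=1$ with probability $1/N$ for every $\theta$, and that
$$
f_\theta\big((j,\varepsilon)\,|\,x_1\big)=1+x_1\,\varepsilon\,I_{\{j=\theta\}}.
$$
The constant estimator $d=1$ has $L^1$ loss $x_1/N$, so its Bayes risk for the
$k$-th power of this loss is $N^{-k-1}$.

The event $B_n$ has probability $N^{-1}(1-1/N)^n$. On it $Q_n=Q$, so that
$f_n^*((j,\varepsilon)|1)=1+\varepsilon/N$ and
$$
D_n=\frac1N\Big(1-\frac1N\Big)+\frac{N-1}N\cdot\frac1N
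=\frac2N\Big(1-\frac1N\Big).
$$
Thus $E(D_n^k)$ is at least $2^k(1-1/N)^{n+k}$ times the Bayes risk of $d$, and
this factor tends to $2^k$ as $N\to\infty$. Since $d$ is a probability density,
the ratio of risks is the same for total variation.
\end{example}

\section{Appendix.}

Besides the theorem of Fubini--Tonelli, dominated convergence and the strong law
of large numbers for Bernoulli trials, the proof of Theorem \ref{main} uses the
following four facts. They hold on arbitrary measurable spaces. The first is an
immediate consequence of Fubini's theorem, and the others can be found in
Williams (1991).

\begin{itemize}
\item[1)] (Bayes' formula) Let $\theta$ have distribution $Q$ and, given $\theta$,
let $y$ have a jointly measurable density $L_\theta(y)$ with respect to a
$\sigma$-finite measure. Then $m(y):=\int L_\vartheta(y)\,dQ(\vartheta)$ is the
marginal density of $y$, so $0<m(y)<\infty$ a.s. For measurable $\varphi\ge0$,
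$$
E(\varphi(y,\theta)\mid y)
=\frac1{m(y)}\int\varphi(y,\vartheta)L_\vartheta(y)\,dQ(\vartheta)\quad\text{a.s.}
$$

\item[2)] (L\'evy's theorem) If $Y$ is an integrable real random variable and
$(\mathcal F_n)$ is an increasing sequence of $\sigma$-fields generating
$\mathcal F_\infty$, then $E(Y\mid\mathcal F_n)\to E(Y\mid\mathcal F_\infty)$ a.s.

\item[3)] (Uniqueness) Two probability measures on a product $\sigma$-field that
agree on the measurable rectangles are equal.

\item[4)] (Scheff\'e's lemma) If $u_n$ and $u$ are probability densities and
$u_n\to u$ a.e., then $\int|u_n-u|=2\int(u-u_n)^+\to0$, by dominated convergence.
\end{itemize}

\section{References.}

Results in the papers of Nogales are numbered as in their arXiv versions.

\begin{itemize}
\item Berti, P., Pratelli, L., Rigo, P. (2013), Exchangeable sequences driven by
an absolutely continuous random measure, The Annals of Probability 41(3B),
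2090--2102.

\item Doob, J.L. (1949), Application of the theory of martingales, in Le Calcul
des Probabilit\'es et ses Applications, CNRS, Paris, 23--27.

\item Lijoi, A., Pr\"unster, I., Walker, S.G. (2004), Extending Doob's consistency
theorem to nonparametric densities, Bernoulli 10(4), 651--663.

\item Miller, J.W. (2018), A detailed treatment of Doob's theorem,
arXiv:1801.03122.

\item Nogales, A.G. (2022a), On Bayesian estimation of densities and sampling
distributions: the posterior predictive distribution as the Bayes estimator,
Statistica Neerlandica 76(2), 236--250; arXiv:2008.00683.

\item Nogales, A.G. (2022b), Optimal Bayesian estimation of a regression curve, a
conditional density, and a conditional distribution, Mathematics 10(8), 1213;
arXiv:2110.13427.

\item Nogales, A.G. (2022c), On consistency of the Bayes estimator of the density,
Mathematics 10(4), 636; arXiv:2110.13081.

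\item Nogales, A.G. (2022d), The Bayes estimator of a conditional density:
consistency, arXiv:2206.12379.

\item Williams, D. (1991), Probability with Martingales, Cambridge University
Press, Cambridge.
\end{itemize}

\end{document}
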